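# Prediction with Expert Advice under Bursty Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal regret bounds for $K$ experts with heavy-tailed losses assume that every loss has conditional $(1+\epsilon)$-moment at most $\theta$ in each of the $T$ rounds. We ask what happens if this holds only on average over windows of $w$ rounds. The minimax pseudo-regret is then of order
$$(\theta T)^{\frac1{1+\epsilon}}(\log K)^{\frac\epsilon{1+\epsilon}}+(\theta w)^{\frac1{1+\epsilon}}\log K,$$
capped at the trivial value $\theta^{1/(1+\epsilon)}T$. Averaging is therefore free up to $w\asymp T/\log K$, although the algorithms known to be optimal for $w=1$ lose polynomial factors. The rate is attained by a variant of Hedge that keeps a small fractional cache of experts and charges them for cache misses. We also determine the price of not knowing $\epsilon$ and $\theta$. For large $K$ it is an additive $\Theta((\theta w\sqrt{T\log K})^{1/(1+\epsilon)})$, so adaptation is free only up to $w\asymp\sqrt T(\log K)^{\epsilon-1/2}$.

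## 1 Introduction

In the experts problem, a learner spreads a unit of weight $p_t$ over $K$ experts in round $t$, sees their losses $\ell_t\in\mathbb R^K$, and pays $\langle p_t,\ell_t\rangle$. Its pseudo-regret, called regret below, is
$$\mathcal R_T=\max_{i\in[K]}\mathbb E\sum_{t=1}^T r_t(i),\qquad r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i).$$

The closest work is that of Shibukawa and Ito (2026). They assume that each loss has conditional $(1+\epsilon)$-moment at most $\theta$. They show that the minimax regret has order $(\theta T)^{1/(1+\epsilon)}(\log K)^{\epsilon/(1+\epsilon)}$, and that it can be attained without knowing $\epsilon$ or $\theta$.

In this guarantee, $\theta$ is set by the most volatile round of the most volatile expert. Risk, however, often comes in bursts. A trading strategy may be calm except around a few announcements, and different strategies are exposed on different days. One might hope to replace $\theta$ by a time average, since the error in estimating one expert's cumulative loss is controlled by the sum of its moments.

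The obstacle is that the learner moves. If it is drawn to each expert just as that expert's burst begins, it bears far more risk than any single expert does. It may not even notice, because a round with a large moment usually produces no large loss. This leads to three questions.

- **(Q1)** Over how long a window can the moment bound be averaged without changing the minimax rate?
- **(Q2)** Do existing algorithms benefit from averaging?
- **(Q3)** Is adaptation to $\epsilon$ and $\theta$ still free?

### 1.1 Contributions

Write $\alpha=1+\epsilon$ and $\Lambda=1+\lceil\log K\rceil$. For window length $w$, define
$$\mathcal M=(\theta T)^{1/\alpha}\Lambda^{\epsilon/\alpha}+(\theta w)^{1/\alpha}\Lambda .$$

**Table 1.** Regret under window-averaged moments. The lower bounds hold in the ranges given in their statements.

| Learner | Knows | Regret | Result |
|---|---|---|---|
| Adaptive Heavy-Tailed FTRL, LoOT-Free FTRL, AdaHedge | nothing | $\Omega((\theta wT)^{1/\alpha})$ | Cor. 3(b) |
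| Known-Parameter Shannon-FTRL, any tuning | $\epsilon,\theta,w$ | $\Omega(\theta^{1/\alpha}(wT)^{1/(\alpha+1)})$ | Prop. 4 |
| Algorithm 1 | $\epsilon,\theta,w$ | $O(\mathcal M)$ | Thm. 8 |
| Algorithm 2 | nothing | $O(\mathcal M+(\theta w\sqrt{T\Lambda})^{1/\alpha})$ | Cor. 11(a) |
| Algorithm 2 | that $\theta\ge1$ | $O(\mathcal M+(\theta w\Lambda\log(2\theta T))^{1/\alpha})$ | Cor. 11(b) |
| Any learner | $\epsilon,\theta,w$ | $\Omega(\min\{\theta^{1/\alpha}T,\mathcal M\})$ | Thm. 1 |
| Any adaptive learner | — | $\Omega((\theta w\sqrt{T\Lambda})^{1/\alpha})$ | Cor. 3(a) |

For Q1, we show that the minimax regret is $\Theta(\min\{\theta^{1/\alpha}T,\mathcal M\})$. More generally, when moment bounds are given for all window lengths, the nontrivial part of the rate depends only on the bound at length about $T/\log K$ (Corollary 9). The upper bound rests on a pathwise inequality in which regret *decreases* with the amount of weight moved to experts that were not recently used (Lemma 7). This gain pays for the bursts that the learner runs into.

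For Q2, the answer is negative. Every learner with a standard scale-free second-order bound loses a factor $w^{1/\alpha}$, up to logarithms. Truncated Hedge fails even when tuned for the window: with finite variance and $w\asymp T/\log K$, its regret is about $T^{2/3}$ or more, while ours is $O(\sqrt{T\log K})$.

For Q3, we prove matching bounds on the price of adaptation. One algorithm, given none of $\epsilon,\theta,w,T$, extends the adaptive guarantee of Shibukawa and Ito from $w=1$ to $w\asymp\sqrt T\Lambda^{\epsilon-1/2}$. For large $K$, no learner extends it further.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $p(A)=\sum_{j\in A}p(j)$. An interval is a set of consecutive rounds. Hidden constants are universal, and in particular independent of $\epsilon$, unless a subscript indicates otherwise.

### 2.1 Setting

Let $K\ge2$. The prediction $p_t$ is measurable with respect to $\mathcal F_{t-1}$, which contains the past losses and the learner's random seed. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and
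$$v_t(i)=\mathbb E_t|\ell_t(i)|^\alpha .$$
The adversary may be adaptive, and the learner is not told $v_t$.

**Assumption 1.** For some $\epsilon\in(0,1]$, $\theta>0$ and $w\in[T]$, almost surely
$$\sum_{t\in I}v_t(i)\le\theta w\quad\text{for all } i\in[K]\text{ and all intervals } I\subseteq[T]\text{ with }|I|\le w.$$

The case $w=1$ is the usual condition. For every $w$, the assumption gives $\sum_{t\le T}v_t(i)\le2\theta T$. We call a learner *adaptive* if, when $w=1$, it has regret $O_\epsilon((\theta T)^{1/\alpha}\Lambda^{\epsilon/\alpha})$ for all $\epsilon$ and $\theta$ simultaneously.

## 3 Related Work

Moulin, Esposito and van der Hoeven (2025) studied experts with bounded conditional second moments and introduced the LoOT-Free algorithms. Shibukawa and Ito (2026) treated every $\epsilon$ and introduced Adaptive Heavy-Tailed FTRL and Known-Parameter Shannon-FTRL. Both analyses pass through $\sum_t\langle p_t,v_t\rangle$. This sum is at most $\theta T$ when $w=1$, but it can have order $\theta T\min\{w,K\}$ under Assumption 1.

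In Euclidean online optimization, one bounds the moment of the whole gradient norm (Liu, 2026). The difficulty above does not arise there, and even unconditional moments suffice (Aggarwal, 2026). Applied to coordinatewise moments, those results depend polynomially on $K$.

**Interval budgets and switching.** Assumption 1 resembles the burstiness constraints of Cruz (1991). In online learning, the nearest model is that of Blum and Shao (2020). Their experts have an observed, bounded secondary loss that obeys a budget on every interval, and they control the learner's secondary loss by limiting switches (see also Altschuler and Talwar, 2018). Here $v_t$ acts as an unobserved secondary loss. Algorithm 1 does not limit it, and instead earns enough to cover it.

**Lower bounds.** Adaptation to unknown moments is costly in bandits because of unsampled arms (Genalti et al., 2024; Genalti and Metelli, 2026; Do and Nguyen, 2026). Our separation holds under full information. Its construction combines halving (Littlestone, 1988), rare spikes (Bubeck et al., 2013; Shibukawa and Ito, 2026), and growing loss scales (compare Cutkosky and Boahen, 2017).

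**Techniques.** The function $\phi_s$ below is the robust increment of Shibukawa and Ito. We use it as a loss correction, in the manner of Prod (Cesa-Bianchi et al., 2007) and Catoni (2012). Negative regret terms are used to cancel other costs by Agarwal et al. (2017) and Chen et al. (2021). Giving the learner a larger cache than the comparator needs is the resource augmentation of Sleator and Tarjan (1985). Our scale update draws on AdaHedge (de Rooij et al., 2014) and on the threshold equation of Wang et al. (2021). To our knowledge, the cache fee and Lemma 7 are new.

## 4 Lower Bounds

The first bound allows a separate moment budget for each window length.

**Theorem 1.** Let $d=\lfloor\log_2K\rfloor\le T$ and $n=\lfloor T/d\rfloor$. Let $V:[T]\to(0,\infty)$ be nondecreasing, with $V(m)/m$ nonincreasing. For every learner there are independent nonnegative loss vectors such that
$$\sum_{t\in I}v_t(i)\le V(|I|)\quad\text{for all experts } i\text{ and intervals } I,\tag{1}$$
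and
$$\mathcal R_T\ge\tfrac18\min\{T(V(T)/T)^{1/\alpha},\ d\,V(n)^{1/\alpha}\}.\tag{2}$$
In particular, $V(m)=\theta\max\{m,w\}$ gives $\mathcal R_T=\Omega(\min\{\theta^{1/\alpha}T,\mathcal M\})$ under Assumption 1.

The instance has $d$ phases, and in each phase half of the remaining candidates have a burst. An expert has at most one burst, whereas a learner that follows the candidates meets all $d$ of them. Appendix B.1 gives the proof.

A learner that does not know the scale can be led through this construction many times. An *$L$-staircase of height $k$* is a deterministic loss sequence made of $k$ stages of $L$ rounds, followed by zeros, in which all losses of stage $s$ belong to $\{0,5^s\}$.

**Theorem 2.** Let $d,n,G,N$ be positive integers and put $L=nd$. Assume $G2^d<K$ and $NL\le T$. Suppose that a learner has regret at most $5^kL/4$ on every $L$-staircase of height $k$, for all $k\le N$. Then for every $\epsilon$, every $w$ and every $\theta\ge(120L5^N)^\alpha$, there are independent nonnegative loss vectors satisfying Assumption 1 on which
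$$\mathcal R_T\ge\tfrac1{96}\big(\theta Nd\min\{w,GL\}\big)^{1/\alpha}.$$

Each stage outweighs all earlier ones, so the learner must follow its candidates. A single spike can then be hidden anywhere among $Nd$ bursts. The proof is in Appendix B.2.

**Corollary 3.** Let $K\ge4$, $c\ge1$ and $T\ge25c^2\Lambda$.

**(a)** Suppose that, for every $\delta\ge1$, a learner has regret at most $c\delta\sqrt{T\Lambda}$ on all deterministic sequences in $[0,\delta]^K$. If $w\le\sqrt{KT\Lambda}$ and $\theta\ge(600T)^4$, its worst-case regret under Assumption 1 is
$$\Omega_c\Big(\big(\theta w\Lambda\min\{\log\theta,\sqrt{T/\Lambda}\}\big)^{1/\alpha}\Big).$$

**(b)** Suppose that a learner has regret at most $c(\Lambda\sum_t\|\ell_t\|_\infty^2)^{1/2}$ on all deterministic sequences. If $w\le\Lambda\sqrt K$ and $\theta$ is large enough, its worst-case regret under Assumption 1 is $\Omega_c((\theta wT)^{1/\alpha})$.

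*Proof.* Take $d=\lfloor\frac12\log_2K\rfloor$ and $G=\lfloor(K-1)/2^d\rfloor\ge\sqrt K/2$. Then $d\le\Lambda$ and $d=\Omega(\Lambda)$.

For (a), let $L$ be the least multiple of $d$ that is at least $4c\sqrt{T\Lambda}$. The staircase hypothesis holds, $L\le5c\sqrt{T\Lambda}\le T$, and $GL\ge w$. With $N=\min\{\lfloor T/L\rfloor,\lceil\frac14\log_5\theta\rceil\}$ we have $120L5^N\le600T\theta^{1/4}\le\theta^{1/\alpha}$, so Theorem 2 applies.

For (b), a staircase of height $k$ has $\sum_t\|\ell_t\|^2_\infty\le\frac{25}{24}25^kL$. Let $L$ be the least multiple of $d$ that is at least $17c^2\Lambda$, and let $N=\lfloor T/L\rfloor$. The staircase hypothesis holds, $GL\ge w$, and $Nd=\Omega_c(T)$. ∎

Every adaptive learner satisfies the hypothesis of (a), by taking $\epsilon=1$ and $\theta=\delta^2$. The hypothesis of (b) holds for AdaHedge and for LoOT-Free FTRL (Moulin et al., 2025, Theorem C.1). It also holds for Adaptive Heavy-Tailed FTRL, by its pathwise regret and scale bounds with $\epsilon=1$. If a learner is invariant under rescaling of the losses, as Adaptive Heavy-Tailed FTRL is, a lower bound at one $\theta$ transfers to every $\theta$.

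Knowing the parameters does not repair truncated Hedge. Known-Parameter Shannon-FTRL plays
$$p_t(j)\propto\exp\Big(\beta_t^{-1}\sum_{s<t}r_s(j)\,\mathbf 1[|r_s(j)|\le\beta_s]\Big).\tag{3}$$

**Proposition 4.** Let $\max\{3,\log_2K\}\le T\le K$. For every deterministic, positive, nondecreasing sequence $(\beta_t)$ with $\beta_T\le2\beta_{\lceil T/2\rceil}$, rule (3) has worst-case regret $\Omega(\theta^{1/\alpha}(wT)^{1/(\alpha+1)})$ under Assumption 1.

This covers constant scales and all multiples of $t^{1/\alpha}$. The proof is in Appendix A.

Finally, the moments may be averaged over time but not over histories (Appendix B.3).

**Proposition 5.** Let $K\ge16$. For every learner there are losses with $\mathbb E|\ell_t(i)|^\alpha\le\theta$ for all $t$ and $i$ on which $\mathcal R_T\ge\frac1{64}\min\{\theta^{1/\alpha}T,(\theta KT)^{1/\alpha}\}$.

## 5 Algorithms

For $s>0$ let $\phi_s(x)=\min\{x^2/s,|x|\}$, and let $\phi_0(x)=|x|$. This function is nonincreasing in $s$ and nondecreasing in $|x|$. For $s>0$,
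$$(|x|-s/4)_+\le\phi_s(x)\le s^{-\epsilon}|x|^\alpha,\qquad\phi_s(x+y)\le2\phi_s(x)+2\phi_s(y).\tag{4}$$
The last inequality holds because $\sqrt{\phi_s}$ is concave on $[0,\infty)$, hence subadditive.

Both analyses use the reference scale
$$\lambda=\big(\theta\max\{T/\Lambda,\,304w\}\big)^{1/\alpha},$$
which satisfies
$$\Lambda\lambda=\Theta(\mathcal M),\qquad\theta T\lambda^{-\epsilon}\le\Lambda\lambda,\qquad\theta w\lambda^{-\epsilon}\le\lambda/304.\tag{5}$$

### 5.1 Cached Hedge

The algorithm maintains a vector $m_t$, the *cache*, which records the largest recent weight of each expert. Weight in excess of the cached amount is a *miss*. The expert that causes a miss is charged a fee, and the whole cache then shrinks to make room.

**Algorithm 1 (Cached Hedge).** The input is a predictable sequence of scales $0<\beta_1\le\beta_2\le\cdots$. Start from $Z_0(j)=0$ and $m_0(j)=1/K$. In round $t$:

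1. Play $p_t(j)\propto\exp(-Z_{t-1}(j)/\beta_t)$ and observe $\ell_t$.
2. Compute the misses $h_t(j)=(p_t(j)-m_{t-1}(j))_+$ and their total $f_t=\sum_jh_t(j)\le1$.
3. Update the cache: $m_t(j)=\dfrac{m_{t-1}(j)+h_t(j)+f_t/(4K)}{1+f_t/4}$.
4. Set the fee $c_t(j)=\dfrac{\beta_th_t(j)}{4p_t(j)}$ and $y_t(j)=\min\{\ell_t(j),\beta_t/4\}+c_t(j)$.
5. Set $Z_t(j)=Z_{t-1}(j)+y_t(j)+\phi_{\beta_t}(y_t(j))$.
6. Record the clipped excess $x_t=\sum_jp_t(j)(\ell_t(j)-\beta_t/4)_+$.

For later use we also allow *idle* rounds, in which $Z$ and $m$ are unchanged and $h_t$, $f_t$, $x_t$ are zero. Let $\mathcal A\subseteq[T]$ be the set of remaining, *active* rounds, and put
$$X=\sum_{t\le T}x_t,\qquad F=\sum_{t\le T}\beta_tf_t.$$
The next two lemmas are proved in Appendix C.1. The first says that the learner's total moment can exceed $10\theta T$ only through misses.

**Lemma 6.** Under Assumption 1, almost surely every interval $J\subseteq[T]$ satisfies
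$$\sum_{t\in J\cap\mathcal A}\langle p_t,v_t\rangle\le10\theta T+\theta w\sum_{t\in J}f_t.$$

The second says that misses are profitable.

**Lemma 7.** For every loss sequence and every expert $i$,
$$\sum_{t\in\mathcal A}r_t(i)\le2\Lambda\beta_T+2\sum_{t\in\mathcal A}\phi_{\beta_t}(\ell_t(i))+X-\frac F8.$$

The negative term comes from an imbalance in the fees. Their total under the learner's weights is $F/4$. A fixed expert pays to enter the cache and afterwards only to make up for shrinkage, which costs it at most $\frac14\beta_T\log K+F/16$.

**Theorem 8.** Under Assumption 1, Algorithm 1 with $\beta_t\equiv\lambda$ has $\mathcal R_T\le16\Lambda\lambda=O(\mathcal M)$.

*Proof.* By (4) and (5), $\mathbb E\sum_t\phi_\lambda(\ell_t(i))\le2\Lambda\lambda$. Also $\mathbb E_tx_t\le\lambda^{-\epsilon}\langle p_t,v_t\rangle$, so Lemma 6 and (5) give $\mathbb EX\le10\Lambda\lambda+\mathbb EF/304$. Take expectations in Lemma 7. ∎

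**Corollary 9.** Let $T\ge\log_2K$. The minimax regret under Assumption 1 is $\Theta(\min\{\theta^{1/\alpha}T,\mathcal M\})$. For every $V$ as in Theorem 1, the minimax regret under (1) equals the right side of (2) up to a universal factor.

*Proof.* By Hölder's inequality, uniform play has regret at most $4\theta^{1/\alpha}T$ in the first case and at most $2T(V(T)/T)^{1/\alpha}$ in the second. Condition (1) implies Assumption 1 with $w=n$ and $\theta=V(n)/n$, for which $\mathcal M=O(dV(n)^{1/\alpha})$. Now apply Theorems 1 and 8. ∎

### 5.2 Adaptive Cached Hedge

Misses pay for their risk only once $\beta_t\ge\lambda$. The adaptive algorithm therefore spends half of its gain on raising the scale. It also rations misses, so that it cannot be led up a staircase too quickly.

Fix a partition of the rounds into consecutive *blocks*. Let $\sigma_0=0$, and let $\sigma_t$ be the infimum of all $s>0$ such that, for every expert $j$ and block $b$,
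$$\sum_{u\le t}\min\Big\{\frac{|\ell_u(j)|}s,1\Big\}^2\le4\Lambda,\qquad\sum_{u\in b,\ u\le t}\min\Big\{\frac{|\ell_u(j)|}s,1\Big\}\le4\Lambda.\tag{6}$$
The sequence $\sigma_t$ is nondecreasing, and (6) holds for every positive $s\ge\sigma_t$.

**Algorithm 2 (Adaptive Cached Hedge).** The inputs are the blocks and a number $\beta_1\ge0$. Put $Q=288\Lambda$. In round $t$:

1. If $\beta_t=0$, or if the earlier rounds of the current block have $\sum_uf_u\ge Q$, play uniformly and treat the round as idle.
2. Otherwise perform one round of Algorithm 1 with scale $\beta_t$.
3. Set $\beta_{t+1}=\max\{\sigma_t,\ (1+f_t/Q)\beta_t+x_t/\Lambda\}$.

Let $N_T$ be the number of blocks that meet $[T]$, and let $L_T$ be the length of the longest of them. Define
$$D=L_T^{\epsilon/\alpha}\big(\theta(w+L_T)\big)^{1/\alpha},\qquad N_*=\min\{N_T,\ (\log_2(\lambda/\beta_1))_+\},$$
where $N_*=N_T$ if $\beta_1=0$.

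**Theorem 10.** Under Assumption 1, Algorithm 2 satisfies
$$\mathcal R_T=O\big(\mathcal M+\Lambda\beta_1+D+(\theta w\Lambda N_*)^{1/\alpha}\big).$$

*Proof.* We use Lemmas 12–14 of Appendix C.2. Put $\Gamma(j)=\sum_{t\le T}\phi_{\sigma_{t-1}}(\ell_t(j))$ and $\bar\Gamma=K^{-1}\sum_j\Gamma(j)$.

On active rounds, apply Lemma 7 together with $\beta_t\ge\sigma_{t-1}$. On idle rounds, $r_t(i)\le|\ell_t(i)|+K^{-1}\sum_j|\ell_t(j)|$, and Lemma 13 applies. This gives
$$\sum_{t\le T}r_t(i)\le18\Lambda\beta_{T+1}+3\Gamma(i)+\bar\Gamma+X-F/8.$$
Induction on step 3 shows that $\beta_{T+1}\le\beta_1+\sigma_T+F/Q+X/\Lambda$. Hence
$$\sum_{t\le T}r_t(i)\le18\Lambda(\beta_1+\sigma_T)+3\Gamma(i)+\bar\Gamma+19\,(X-F/304).$$
All terms are integrable, by Lemma 12 and the bound $\beta_{t+1}\le\sigma_t+2\beta_t+\|\ell_t\|_1$. Take expectations and apply Lemmas 12 and 14. ∎

**Corollary 11.** Suppose that Assumption 1 holds.

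**(a)** If $\beta_1=0$ and the $b$th block has length $b\Lambda$, then for all $T\ge\Lambda$,
$$\mathcal R_T=O\big(\mathcal M+(\theta w\sqrt{T\Lambda})^{1/\alpha}\big).$$

**(b)** If $\beta_1=1$ and all blocks have length one, then for all $\theta\ge1$,
$$\mathcal R_T=O\big(\mathcal M+(\theta w\Lambda\log(2\theta T))^{1/\alpha}\big).$$

*Proof.* In (a), $N_T\le3\sqrt{T/\Lambda}$ and $L_T\le3\sqrt{T\Lambda}$. Moreover $D\le\theta^{1/\alpha}L_T+(\theta wL_T)^{1/\alpha}$ and $\sqrt{T\Lambda}\le T^{1/\alpha}\Lambda^{\epsilon/\alpha}$. In (b), $D\le\lambda$ and $1\le\lambda\le304\theta T$. ∎

**Optimality.** The learner in (a) is adaptive, as the case $w=1$ shows. If $T\ge\Lambda^3$, its bound simplifies to
$$O\big((\theta T)^{1/\alpha}\Lambda^{\epsilon/\alpha}+(\theta w\sqrt{T\Lambda})^{1/\alpha}\big).$$
Under the conditions of Corollary 3(a), that corollary and Theorem 1 show that every adaptive learner incurs both terms for all large $\theta$. The restriction $w\le\sqrt{KT\Lambda}$ is automatic when $K\ge T$. The two terms cross at $w=\sqrt T\Lambda^{\epsilon-1/2}$.

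Part (b) shows that rough knowledge of the scale is enough in most of the remaining range. If $\theta$ is known within a factor polynomial in $T$, windows up to $T/(\Lambda\log T)$ are free. By Corollary 3(a), the logarithm in (b) is necessary when $4\log(600T)\le\log\theta\le\sqrt{T/\Lambda}$.

## 6 Conclusion

The minimax rate for heavy-tailed experts needs a moment bound only on average over $T/\log K$ rounds (Q1). The algorithms known to be optimal for $w=1$ do not exploit this, and a cache fee does (Q2). Without any knowledge of the scale, the admissible window shrinks to about $\sqrt T$ (Q3).

Two cases remain unresolved. We have not determined the exact price of adaptation when $w>\sqrt{KT\Lambda}$. Also, Assumption 1 holds almost surely, so it excludes models with unbounded random volatility such as GARCH. Proposition 5 shows that a treatment of those models must use more than their unconditional moments.

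## Appendix A. An Algorithm-Specific Lower Bound

For $\beta>0$ and the uniform distribution $\pi$, define
$$\Phi_\beta(Z)=-\beta\log\Big(\frac1K\sum_je^{-Z(j)/\beta}\Big)=\min_p\{\langle p,Z\rangle+\beta\,\mathrm{KL}(p;\pi)\}.$$
Since $0\le\mathrm{KL}(p;\pi)\le\log K$, for $\beta'\ge\beta$ we have
$$0\le\Phi_\beta(Z)-\min_jZ(j)\le\beta\log K,\qquad0\le\Phi_{\beta'}(Z)-\Phi_\beta(Z)\le(\beta'-\beta)\log K.\tag{7}$$

*Proof of Proposition 4.* Rescale so that $\theta=1$. Put $R=(wT)^{1/(\alpha+1)}\le T$, $\kappa=1/128$ and $\beta=\beta_T$. If $\log K>\kappa R$, Theorem 1 already gives the claim, so assume $\log K\le\kappa R$. Let the first $\lceil T/2\rceil$ loss vectors be zero. In all later rounds $\beta_t\in[\beta/2,\beta]$.

**Case 1: $\beta\log K\ge\kappa R$.** Then $\beta\ge1$. In the remaining rounds, give expert 1 loss $-1/2$ and all others loss zero. No truncation occurs. Expert 1 has weight at most $1/2$ for at least $\min\{\lfloor T/2\rfloor,\beta\log(K-1)\}=\Omega(R)$ rounds. Each of these adds at least $1/4$ to the regret, and no round subtracts from it.

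**Case 2: $\beta\log K<\kappa R$.** Set
$$\delta=\tfrac12\min\{1,\beta\},\qquad n=\lceil\beta\log K/\delta\rceil,\qquad N=\lfloor T/(8n)\rfloor,\qquad B=(Nw)^{1/\alpha}.$$
Then $n\le3\kappa R$, so $N\ge T/(16n)\ge T/R$ and $B\ge R$.

Experts $1,\dots,N$ take turns. In its turn, an expert has loss $-\delta$ for $2n$ rounds and then $+\delta$ for $2n$ rounds, while all other losses are zero. In each of these $4nN$ rounds, with probability $q=1/(8nN)$, the current expert's loss is replaced by $B$. After such a spike, or after the last turn, all losses are zero. An expert's moments over a window sum to at most $w\delta^\alpha+4nqB^\alpha\le w$, so Assumption 1 holds.

Before a spike nothing is truncated, so (3) is Hedge on the cumulative losses $S_t$. Jensen's inequality gives $\langle p_t,\ell_t\rangle\ge\Phi_{\beta_t}(S_t)-\Phi_{\beta_t}(S_{t-1})$. By (7), the learner's total loss outside the spike round is therefore at least $-2n\delta-\beta\log K\ge-4\kappa R$.

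In at least $2n$ rounds of each turn, the current expert leads by at least $n\delta\ge\beta_t\log K$ and so has weight at least $1/2$. Each round is reached without a spike with probability at least $1/2$. The expected spike loss is thus at least $\frac12\cdot2nN\cdot qB\cdot\frac12=B/16$. Expert $K$ always has loss zero, so $\mathcal R_T\ge R/16-R/32$. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 1

Let $A_0=[2^d]$, and for $a\in[d]$ let $A_a$ be a uniformly random half of $A_{a-1}$. Put $B=V(n)^{1/\alpha}$ and $\delta=(V(T)/(2T))^{1/\alpha}$. Use $d$ phases of $n$ rounds, followed by zero losses. In each round of phase $a$:

- experts in $A_a$ have loss $0$;
- experts outside $A_{a-1}$ have loss $\delta$;
- with probability $1/(2n)$, independently across rounds, all experts in $A_{a-1}\setminus A_a$ have loss $B$, and otherwise they have loss $0$.

For fixed sets, an expert's moments over any $m$ rounds sum to at most
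$$\min\{m,n\}\frac{V(n)}{2n}+m\frac{V(T)}{2T}\le V(m),$$
by the two monotonicity conditions on $V$. The expert in $A_d$ never incurs a loss.

Now average over the sets, and consider a round $t$ of phase $a$. With probability at least $1/2$, no spike has occurred earlier in this phase. On that event, $A_a$ is still a uniform half of $A_{a-1}$ given $A_{a-1}$ and the history. The learner's conditional expected loss is then
$$\delta\,(1-p_t(A_{a-1}))+\frac B{4n}\,p_t(A_{a-1})\ge\min\{\delta,B/(4n)\}.$$
Some choice of the sets therefore gives $\mathcal R_T\ge\min\{nd\delta/2,\ dB/8\}$. Since $nd\ge T/2$, this proves (2). ∎

### B.2 Proof of Theorem 2

Choose $G$ disjoint groups of $2^d$ experts, none containing expert $K$, and assign them cyclically to the stages $k=1,\dots,N$. Split each stage into $d$ phases of $n$ rounds. Let $A_{k,0}$ be the group of stage $k$, and let $A_{k,a}$ be a uniformly random half of $A_{k,a-1}$, drawn with fresh randomness. For a round $t$ in phase $a$ of stage $k$, put
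$$A_t=A_{k,a-1},\qquad H_t=A_{k,a-1}\setminus A_{k,a}.$$

**The learner follows $A_t$.** Consider the staircase with loss $0$ on $A_t$ and loss $5^k$ off $A_t$ in stage $k$. Let $p_t^0$ denote the learner's predictions on it.

Fix the sets and cut this staircase after stage $k$, which does not change the predictions up to that point. The expert in $A_{k,d}$ has total loss at most $L\sum_{s<k}5^s\le5^kL/4$. By hypothesis, the learner's expected loss is at most $5^kL/2$. Hence $\sum_t\mathbb E[1-p_t^0(A_t)]\le L/2$, where the sum is over stage $k$.

The staircase does not reveal $H_t$ before the end of the current phase. Averaging over the sets and summing over stages gives
$$\sum_{t\le NL}\mathbb E\,p^0_t(H_t)=\frac12\sum_{t\le NL}\mathbb E\,p^0_t(A_t)\ge\frac{NL}4.$$
Fix sets for which the left side is at least $NL/4$.

**Adding spikes.** Put $w'=\min\{w,GL\}$, $q=1/(2NL)$ and $B=(\theta Ndw'/3)^{1/\alpha}$. In each round $t\le NL$, independently with probability $q$, give all experts in $H_t$ loss $B$ instead of $0$.

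A window of $w$ rounds meets at most $w/(GL)+2\le3w/w'$ stages of any one group. In each of them, a given expert lies in $H_t$ for at most $n$ rounds. Its moments over the window therefore sum to at most
$$\frac{3w}{w'}\,nqB^\alpha+w5^{N\alpha}\le\frac{\theta w}2+\frac{\theta w}2,$$
so Assumption 1 holds.

With probability at least $1/2$ no spike precedes round $t$, and in that case the learner plays $p^0_t$. Its expected loss is thus at least $\frac12qB\cdot NL/4=B/16$. Expert $K$ has total loss at most $\frac54L5^N$. This is at most $B/32$, because $B\ge\theta^{1/\alpha}/3\ge40L5^N$. Hence $\mathcal R_T\ge B/32$, which implies the claim. ∎

### B.3 Proof of Proposition 5

Put $B=(\theta KT)^{1/\alpha}$ and $\delta=\min\{\theta^{1/\alpha}/2,\ B/(32T)\}$. In sequence $j$, expert $j$ always has loss $0$ and all others have loss $\delta$. If for some $j$ the learner's expected total weight on expert $j$ in sequence $j$ is at most $T/2$, then its regret is at least $\delta T/2$ and we are done.

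Otherwise, draw $J$ uniformly and play sequence $J$, but in each round give expert $J$ loss $B$ independently with probability $1/(2T)$. Every unconditional moment is at most $\delta^\alpha+B^\alpha/(2KT)\le\theta$. As in B.2, the learner's expected loss is at least $\frac12\cdot\frac B{2T}\cdot\frac T2=B/8$. Each fixed expert has expected loss at most $\delta T+B/(2K)\le B/16$. ∎

## Appendix C. Details of Algorithms

### C.1 Cached Hedge

The value $m_t(j)$ is a convex combination of $1/K$ and $m_{t-1}(j)+h_t(j)=\max\{m_{t-1}(j),p_t(j)\}$. By induction,
$$\frac1K\le m_t(j)\le1,\qquad\frac{m_{t-1}(j)+h_t(j)}{1+f_t/4}\le m_t(j)\le m_{t-1}(j)+h_t(j).\tag{8}$$
Summing step 3 over $j$ gives $\|m_t\|_1=(\|m_{t-1}\|_1+5f_t/4)/(1+f_t/4)$. Hence $\|m_t\|_1\le5$ for all $t$.

*Proof of Lemma 6.* Let $I$ be an interval of at most $w$ rounds that starts at $s$. By (8), every active $t\in I$ has $p_t(j)\le m_{s-1}(j)+\sum_{u\in I}h_u(j)$. The right side does not depend on $t$, so
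$$\sum_{t\in I\cap\mathcal A}\langle p_t,v_t\rangle\le\theta w\sum_j\Big(m_{s-1}(j)+\sum_{u\in I}h_u(j)\Big)\le\theta w\Big(5+\sum_{u\in I}f_u\Big).$$
Split $J$ into at most $\lceil T/w\rceil\le2T/w$ such intervals and add the bounds. ∎

*Proof of Lemma 7.* Idle rounds do not change the state, so we may delete them.

For $u\le1/2$ we have $-\log(1-u)\le u+\min\{u^2,|u|\}$. Since $y_t(j)\le\beta_t/2$, it follows that
$$e^{-(Z_t(j)-Z_{t-1}(j))/\beta_t}\le1-y_t(j)/\beta_t.$$
Therefore
$$\Phi_{\beta_t}(Z_t)-\Phi_{\beta_t}(Z_{t-1})\ge-\beta_t\log\big(1-\langle p_t,y_t\rangle/\beta_t\big)\ge\langle p_t,y_t\rangle=\langle p_t,\ell_t\rangle-x_t+\frac{\beta_tf_t}4.$$
Summing over $t$ and using (7) gives
$$\sum_t\langle p_t,\ell_t\rangle\le Z_T(i)+\beta_T\log K+X-F/4.\tag{9}$$

By (4) and $0\le c_t(i)\le\beta_t/4$, we have $\phi_{\beta_t}(y_t(i))\le2\phi_{\beta_t}(\ell_t(i))+c_t(i)/2$. Thus
$$Z_T(i)\le\sum_t\ell_t(i)+2\sum_t\phi_{\beta_t}(\ell_t(i))+\frac32\sum_tc_t(i).\tag{10}$$

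It remains to bound the comparator's fees. Put $a_t=-\log m_t(i)\in[0,\log K]$. The inequality $1-1/z\le\log z$ and (8) give
$$\frac{h_t(i)}{p_t(i)}\le\log\frac{m_{t-1}(i)+h_t(i)}{m_{t-1}(i)}\le a_{t-1}-a_t+\frac{f_t}4.$$
Because $\beta_t$ is nondecreasing, summation by parts gives $\sum_t\beta_t(a_{t-1}-a_t)\le\beta_T\log K$. Hence
$$\sum_tc_t(i)\le\tfrac14\beta_T\log K+F/16.$$
Substitute this into (10), and then (10) into (9). The coefficient of $\beta_T\log K$ is $11/8\le2$, and the coefficient of $F$ is $\frac3{32}-\frac14\le-\frac18$. ∎

### C.2 Adaptive Cached Hedge

We use the following consequence of Freedman (1975, Theorem 1.6). Suppose that a martingale starts at zero, has increments bounded by one in absolute value, and has predictable quadratic variation at most $\mu$. Then it reaches a level $a>0$ with probability at most $(e\mu/a)^a$.

**Lemma 12.** Under Assumption 1, $\mathbb E\,\Gamma(j)\le7\Lambda\lambda$ for every $j$, and $\Lambda\,\mathbb E\sigma_T\le45\Lambda\lambda+2D$.

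*Proof.* Write $Y_t(s)=\min\{|\ell_t(j)|/s,1\}$. Since $-\partial_s\phi_s(x)=(x/s)^2\,\mathbf 1[s>|x|]$,
$$\phi_{\sigma_{t-1}}(\ell_t(j))\le\phi_\lambda(\ell_t(j))+\int_0^\lambda\mathbf 1[\sigma_{t-1}<s]\,Y_t(s)^2\,ds.$$
For fixed $s$, the rounds with $\sigma_{t-1}<s$ form an initial segment. By (6), $Y_t(s)^2$ sums to at most $4\Lambda$ over all but the last of them. So $\Gamma(j)\le\sum_t\phi_\lambda(\ell_t(j))+(4\Lambda+1)\lambda$, and the first claim follows from (4) and (5).

For the second claim, let
$$s_0=\max\{(2e^2\theta T/\Lambda)^{1/\alpha},\ D/(2\Lambda)\}.$$
Fix $s\ge s_0$ and an expert $j$, and write $Y_t=Y_t(s)$. Then
$$\sum_{t\le T}\mathbb E_tY_t^2\le\mu:=2\theta T/s^\alpha\le\Lambda e^{-2}(s_0/s)^\alpha.$$
The moments of expert $j$ over the part of a block in $[T]$ sum to at most $\theta(w+L_T)$. By Jensen's and Hölder's inequalities, $\mathbb E_tY_t$ sums to at most $D/s\le2\Lambda$ over those rounds.

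Suppose that (6) fails for $j$ at time $T$. If the first condition fails, the martingale $\sum_t(Y_t^2-\mathbb E_tY_t^2)$ reaches $\Lambda$. If the second fails, the martingale $\sum_t(Y_t-\mathbb E_tY_t)$ rises by more than $2\Lambda$ within a block, so either it or its negative reaches $\Lambda$. All three martingales have predictable quadratic variation at most $\mu$. A union bound over experts gives
$$\mathbb P(\sigma_T>s)\le3K(e\mu/\Lambda)^\Lambda\le3Ke^{-\Lambda}(s_0/s)^{\alpha\Lambda}\le2(s_0/s)^2.$$
Integrating over $s\ge s_0$ yields $\mathbb E\sigma_T\le3s_0$, which proves the claim. ∎

**Lemma 13.** For every loss sequence and every $j$,
$$\sum_{t\in[T]\setminus\mathcal A}|\ell_t(j)|\le8\Lambda\beta_{T+1}+\Gamma(j).$$

*Proof.* If $\beta_t=0$, then $\sigma_{t-1}=0$ and $|\ell_t(j)|=\phi_{\sigma_{t-1}}(\ell_t(j))$.

Every other idle round lies in an *exhausted* block, meaning one whose misses within $[T]$ total at least $Q$. For such a block $b$, let $t_b$ be its last round in $[T]$ and put $s_b=\beta_{t_b+1}$. Then $s_b>0$ and $s_b\ge\sigma_{t_b}$. For $t\in b\cap[T]$, (4) gives
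$$|\ell_t(j)|\le\min\{|\ell_t(j)|,s_b\}+\phi_{\sigma_{t-1}}(\ell_t(j)).$$
By (6), the first terms sum to at most $4\Lambda s_b$ over the block.

Across an exhausted block, the scale is multiplied by at least $\prod_t(1+f_t/Q)\ge2$. The numbers $s_b$ therefore at least double from one exhausted block to the next, and $\sum_bs_b\le2\beta_{T+1}$. ∎

**Lemma 14.** Under Assumption 1,
$$\mathbb E[X-F/304]\le11\Lambda\lambda+(11\theta T+289\,\theta w\Lambda N_*)^{1/\alpha}.$$

*Proof.* Let $\tau$ be the number of rounds $t\le T$ with $\beta_t<\lambda$, and set $x_0=0$. The events $\{t\le\tau\}=\{\beta_t<\lambda\}$ and $\{t\in\mathcal A\}$ belong to $\mathcal F_{t-1}$.

**Rounds before $\tau$.** If $\tau\ge1$, step 3 of Algorithm 2 gives $\sum_{t<\tau}x_t\le\Lambda\beta_\tau\le\Lambda\lambda$.

**Rounds after $\tau$.** On active rounds $t>\tau$, (4) gives $\mathbb E_tx_t\le\lambda^{-\epsilon}\langle p_t,v_t\rangle$. By Lemma 6 and (5),
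$$\mathbb E\sum_{t>\tau}x_t\le10\Lambda\lambda+\frac\lambda{304}\,\mathbb E\sum_{t>\tau}f_t\le10\Lambda\lambda+\frac{\mathbb EF}{304}.$$

**Round $\tau$.** By Jensen's inequality and Lemma 6,
$$(\mathbb Ex_\tau)^\alpha\le\mathbb E\sum_{t\le\tau}x_t^\alpha\le\mathbb E\sum_{t\le\tau,\ t\in\mathcal A}\langle p_t,v_t\rangle\le10\theta T+\theta w\,\mathbb E\sum_{t\le\tau}f_t.$$
We bound the last sum in two ways. Each block contains misses totalling at most $Q+1$, so $\sum_{t\le\tau}f_t\le(Q+1)N_T$. If $\beta_1>0$ and $\tau\ge1$, the inequality $1+u\ge2^u$ on $[0,1]$ also gives
$$\lambda>\beta_\tau\ge\beta_1\,2^{\sum_{t<\tau}f_t/Q}.$$
Together these yield $\sum_{t\le\tau}f_t\le1+289\Lambda N_*$. Using $w\le T$ and adding the three contributions proves the lemma. ∎
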